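# Source Selection for Transfer Linear Discriminant Analysis: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the source domains for high-dimensional transfer linear discriminant analysis can be chosen when only $B$ of them may be used. The setting is the spiked model with a shared classification signal of Zhang, Fan, Luo and Hu (2026). With a common covariance estimator, sorting the sources is optimal. With domain-specific covariances, spectral correction tilts each source direction away from the shared signal, and the tilts of different sources can cancel. We show that the selection problem is governed by an explicit number $\chi$, the ratio of squared tilt to independent noise in a source. A polynomial-time algorithm matches the error of the best $B$ sources by using $(1+\chi)B+O(\sqrt B)$ sources. Doing so with $CB$ sources is NP-hard for every $1\le C<1+\chi$, even when the sources differ only in the orientation of their spikes. The same threshold governs the trade-off between budget and excess error. Without bounds on the parameters, hardness persists for arbitrary classifiers. We also give a data-driven version of the algorithm and determine the optimal approximation ratio for sparse ridge regression.

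## 1 Introduction

Linear discriminant analysis (LDA) classifies along the direction obtained by applying the inverse covariance matrix to the mean difference. When the dimension is comparable to the sample size, both factors are poorly estimated (Bickel and Levina, 2004). Spiked covariance models (Johnstone, 2001) make the first factor manageable. Samples from related domains can reduce the remaining noise, and Zhang, Auddy and Lee (2025) use them by taking a weighted sum of regularized discriminant directions.

Our starting point is the work of Zhang, Fan, Luo and Hu (2026), cited below as ZFLH. In their model every mean difference is a shared vector plus an independent deviation. They find the limiting error of a weighted sum of spectrally corrected directions, together with the best weights, and they list source selection as a direction for future work. An additional source cannot increase the optimal limiting error, because it can be given weight zero. Selection therefore matters when sources are costly, for instance when each participating hospital requires its own agreement. This leads to our question. *How many sources does a computationally feasible procedure need in order to do as well as the best $B$ sources?*

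Common selection methods compare each source with the target (Li, Cai and Li, 2022; Tian and Feng, 2023). Wang, Mclaughlin and Su (2026) study the joint screening of sources for learning a shared subspace. These works concern statistical rates rather than the best subset of a given size.

The closest algorithmic results concern sparse regression. That problem is NP-hard (Natarajan, 1995). Under a stronger complexity assumption and with no control of conditioning, it stays hard when far more variables are allowed (Foster, Karloff and Thaler, 2015). For a suitable condition number $\kappa$, greedy methods come within $\varepsilon$ of the best $B$-sparse fit with $O(\kappa B\log(1/\varepsilon))$ variables (Shalev-Shwartz, Srebro and Zhang, 2010), and Axiotis and Sviridenko (2021) removed the logarithm. Pilanci, Wainwright and El Ghaoui (2015) and Xie and Deng (2020) round a convex relaxation of sparse ridge regression. Askari, d'Aspremont and El Ghaoui (2022) bound the number of extra variables in terms of the rank of the design. Related hardness results for restricted isometry are due to Natarajan and Wu (2014) and Weed (2018). To our knowledge, none of this work gives an algorithm and a hardness result with the same constant.

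Our main contribution is such a pair of results. The constant is $1+\chi$, where $\chi$ is computed from the parameters of the individual sources and does not involve the target. We also show that the obstruction is not peculiar to weighted sums of discriminant directions.

Section 2 describes the model and states the results, first for homogeneous and then for heterogeneous covariances. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $1_{\{\cdot\}}$ for an indicator, and $\Phi$ for the standard normal distribution function. The principal submatrix of $M$ indexed by $S$ is $M_S$. A search problem is called NP-hard if a polynomial-time algorithm for it would imply $\mathrm P=\mathrm{NP}$.

## 2 Source selection for transfer linear discriminant analysis

Domain $K$ is the target, and domains $1,\dots,K-1$ are the sources. We use the model of ZFLH.

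**Assumption 1.** Domain $k$ has $n_{k,\pm}$ independent observations $\mu_{\pm1,k}+\Sigma_k^{1/2}Z$, where $Z\in\mathbb R^p$ has i.i.d. standardized entries with a finite fourth moment. Moreover $p/n_{k,\pm}\to\gamma_{k,\pm}\in(0,\infty)$, and
$$
\mu_k:=\mu_{+1,k}-\mu_{-1,k}=\bar\mu+\delta_k,\qquad 
\Sigma_k=\sigma_k^2\Big(I_p+\sum_{j=1}^{r_k}\lambda_{j,k}v_{j,k}v_{j,k}^\top\Big).
$$
The vector $\bar\mu$ is deterministic, with norm bounded away from zero and infinity. The coordinates of $\delta_k$ are i.i.d. and centered, with variance $\alpha_k^2/p$ and fourth moment $O(p^{-2})$. All deviations and noise vectors are independent. Within a domain the $v_{j,k}$ are orthonormal, and the spikes are fixed and distinct. They satisfy $\lambda_{j,k}>-1$ and $\lambda_{j,k}^2>\gamma_k$, where $\gamma_k^{-1}=\gamma_{k,+}^{-1}+\gamma_{k,-}^{-1}$.

The classifiers of ZFLH use the direction $\sum_kw_k\widehat\Sigma_k^{-1}\widehat\mu_k$. Here $\widehat\mu_k$ is the sample mean difference, and $\widehat\Sigma_k$ is $\Sigma_k$ with its spike directions replaced by sample eigenvectors. Their rule TLDA-O takes these eigenvectors from the pooled sample covariance, and TLDA-E takes them from each domain separately. The score is centered at the midpoint of the two target sample means and then shifted by $w_K(p/n_{K,+}-p/n_{K,-})/2$.

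ZFLH show in their Theorems 2 and 4 and Propositions 1 and 2 that, for fixed $w$ with $u^\top w>0$, the Gaussian-calibrated target error is
$$
\Phi\Big(-\frac{u^\top w}{2\sqrt{w^\top Aw}}\Big)+o_p(1). \tag{1}
$$
The deterministic vector $u$ and positive definite matrix $A$ are recalled below. For Gaussian data the calibrated error is the misclassification probability.

For a set $S$ of sources, the smallest value of the leading term in (1) is
$$
\mathcal E(S)=\Phi\Big(-\frac1{2\sqrt{L(S)}}\Big),\qquad 
L(S)=\min\{w^\top Aw:\ u^\top w=1,\ \operatorname{supp}w\subseteq S\cup\{K\}\}.
$$
For an integer budget $B\ge1$, let $L_B$ and $\mathcal E_B$ be the minima over $|S|\le B$. Thus $p\to\infty$ is taken first, and we study the resulting finite optimization problem.

### 2.1 Homogeneous covariance case

Suppose that all $\Sigma_k$ coincide and that the eigenvectors are estimated from all $K$ domains. Put $\tau_k=\gamma_{k,+}+\gamma_{k,-}$ and $d_k=\alpha_k^2/\sigma_k^2+\tau_k$. For TLDA-O we have $u_1=\dots=u_{K-1}$, and $A-\operatorname{diag}(d_k)$ is a multiple of $\mathbf 1\mathbf 1^\top$.

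**Proposition 1.** *For TLDA-O, $\mathcal E(S)$ is a nonincreasing function of $\sum_{k\in S}d_k^{-1}$. Hence the $B$ sources with the smallest $d_k$ are optimal.*

### 2.2 Heterogeneous covariance case

We now consider TLDA-E. Define
$$
a_{j,k}=\frac{\lambda_{j,k}^2-\gamma_k}{\lambda_{j,k}(\lambda_{j,k}+\gamma_k)},\qquad b_{j,k}=\frac{\lambda_{j,k}}{1+\lambda_{j,k}},\qquad m_{j,k}=\bar\mu^\top v_{j,k},
$$
$$
h_k=\bar\mu-\sum_ja_{j,k}b_{j,k}m_{j,k}v_{j,k},\qquad
\nu_k=\frac{\sigma_K^2}{\sigma_k^4}\Big\{\alpha_k^2+\sigma_k^2\tau_k+\sum_ja_{j,k}(1-a_{j,k})b_{j,k}^2m_{j,k}^2\Big\}.
$$
The quantities in (1) are then
$$
u_k=\frac{\bar\mu^\top h_k}{\sigma_k^2}+\frac{\alpha_K^2}{\sigma_K^2}1_{\{k=K\}},\qquad
A_{kk'}=\frac{h_k^\top\Sigma_Kh_{k'}}{\sigma_k^2\sigma_{k'}^2}+\nu_k1_{\{k=k'\}}. \tag{2}
$$
To compare with ZFLH, expand $h_k^\top\Sigma_Kh_{k'}/\sigma_K^2$. The result is their $\Omega^E_{kk',p}$, except that their diagonal block $C_{kk}$ has $a_{j,k}$ in place of $a_{j,k}^2$. This difference is the last term of $\nu_k$. Every $u_k$ is positive because $a_{j,k}b_{j,k}<1$.

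We call
$$
z_k=\frac{\sigma_K}{\sigma_k^2}\Big(h_k-\frac{\bar\mu^\top h_k}{\|\bar\mu\|^2}\bar\mu\Big)
$$
the *tilt* of domain $k$. Let $G_{kk'}=z_k^\top z_{k'}$, and put
$$
t_k=\sigma_k^{-2}(\bar\mu,v_{1,K},\dots,v_{r_K,K})^\top h_k,\qquad 
\Lambda=\sigma_K^2\operatorname{diag}(\|\bar\mu\|^{-2},\lambda_{1,K},\dots,\lambda_{r_K,K}).
$$
Then (2) becomes
$$
A_{kk'}=t_k^\top\Lambda t_{k'}+G_{kk'}+\nu_k1_{\{k=k'\}}. \tag{3}
$$
The first term has rank at most $r_K+1$. The second records the alignment of the tilts, and the third is noise that cannot cancel between domains. Our central quantity is
$$
\chi=\max_{k<K}\frac{G_{kk}}{\nu_k}
=\max_{k<K}\frac{\sum_ja_{j,k}^2b_{j,k}^2m_{j,k}^2-\|\bar\mu\|^{-2}\big(\sum_ja_{j,k}b_{j,k}m_{j,k}^2\big)^2}{\alpha_k^2+\sigma_k^2\tau_k+\sum_ja_{j,k}(1-a_{j,k})b_{j,k}^2m_{j,k}^2}. \tag{4}
$$

As a benchmark we use all sources with their independent noise removed:
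$$
H(w)=w^\top Aw-\sum_{k<K}\nu_kw_k^2,\qquad L_\infty=\min_{u^\top w=1}H(w),\qquad \mathcal E_\infty=\Phi\Big(-\frac1{2\sqrt{L_\infty}}\Big).
$$
By the Cauchy–Schwarz inequality, $1/L_\infty\le\bar\mu^\top\Sigma_K^{-1}\bar\mu+\alpha_K^2/\sigma_K^2$. Hence $\mathcal E_\infty$ is at least the limiting Gaussian Bayes error.

For rational $C,Q\ge1$, we call $S$ a *$(C,Q)$-selection* if
$$
|S|\le CB\qquad\text{and}\qquad L(S)-L_\infty\le Q\,(L_B-L_\infty). \tag{5}
$$
For $Q=1$ the second condition says that $\mathcal E(S)\le\mathcal E_B$. The input to the selection problem consists of $B$, $u$ and the terms in (3), given as rational numbers. Running time is measured in the length of this input.

**Algorithm 1.** Put $q=r_K+2$, $\ell=\max\{1,\lceil\sqrt{q\chi B/Q}\,\rceil\}$ and $\kappa=1+q/\ell$.

1. Solve the convex program
$$
\min_{w,s}\ H(w)+\sum_{k<K}\frac{\nu_kw_k^2}{s_k}\quad\text{subject to}\quad u^\top w=1,\quad 0\le s_k\le1,\quad\sum_{k<K}s_k\le B. \tag{6}
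$$
If $s_k=0$, we require $w_k=0$, omit the term and discard the source.
2. Put $x_k^0=\min\{1,(1+\kappa\chi)s_k/Q\}$ and $\omega_k=w_k/x_k^0$.
3. Round $x^0$ to a nearly integral vector $x$ as in Appendix A.2, keeping $\sum_kx_k$ and $\sum_kx_k\omega_kt_k$ fixed. Return $\widehat S=\{k:x_k>0\}$.

**Theorem 1.** *Algorithm 1 can be implemented in deterministic polynomial time so that*
$$
|\widehat S|\le\frac BQ+\Big(\sqrt{\chi B/Q}+\sqrt{r_K+2}\Big)^2,\qquad L(\widehat S)-L_\infty\le Q\,(L_B-L_\infty).
$$
*In particular, for $Q=1$ it finds at most $B+(\sqrt{\chi B}+\sqrt{r_K+2})^2$ sources whose error is no larger than that of the best $B$ sources.*

**Remark.** Program (6) is the standard perspective, or Boolean, relaxation; see Pilanci, Wainwright and El Ghaoui (2015). The rounding preserves the low-rank term of (3) exactly. This is why the target affects only the lower-order terms of the bound.

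We next show that the leading constant cannot be improved for essentially any target and any type of source.

**Assumption 2.** Fix $\bar\mu$, a target domain and one prototype source. Their parameters $\|\bar\mu\|^2,\sigma^2,\alpha^2,\gamma_\pm,\lambda_j,m_j$ are rational and independent of $p$, and
$$
u_K\,\bar\mu^\top\Sigma_Kh_K\ne\sigma_K^2\|\bar\mu\|^2A_{KK}. \tag{7}
$$
Every source has the parameters of the prototype. Its spike directions are the images of the prototype's under an orthogonal map that fixes $\bar\mu$.

**Remark.** Only the number and the orientations of the sources vary, so $\chi$ is constant over this family. Condition (7) excludes the coincidence in which adding a multiple of $\bar\mu$ itself cannot improve the target's direction. It always holds for a target without spikes, since then $A_{KK}=u_K+\tau_K$.

**Theorem 2.** *Consider any family of models as in Assumption 2, and fix $C,Q\ge1$.*

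*(i) If $CQ>1+\chi$, a $(C,Q)$-selection can be found in polynomial time.*

*(ii) If $CQ<1+\chi$, finding a $(C,Q)$-selection is NP-hard.*

*Part (ii) also holds with $\mathcal E$ in place of $L$ in (5). So does part (i), provided that $Q=1$ or $\mathcal E_\infty\ge\Phi(-\sqrt3)\approx0.042$.*

**Remark.** An efficient procedure must pay the factor $1+\chi$ in the worst case, and it may divide this factor freely between extra sources and excess error. In the hard instances, $\mathcal E(\{k\})$ is the same for all sources. The difficulty comes entirely from the cross-domain spike alignment.

The proof also settles the corresponding question for sparse ridge regression.

**Corollary 1.** *Fix a rational $\lambda>0$. Given $B$ and the rational Gram matrix of a vector $y$ and unit vectors $X_1,\dots,X_n$, let*
$$
R(S)=\min_{w}\Big\|y-\sum_{k\in S}w_kX_k\Big\|^2+\lambda\|w\|^2 .
$$
*A set with $|S|\le CB$ and $R(S)\le Q\min_{|T|\le B}R(T)$ can be found in polynomial time if $CQ>1+1/\lambda$. Finding one is NP-hard if $CQ<1+1/\lambda$.*

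One might hope to avoid the difficulty by using a better classifier than TLDA-E. When the parameters are allowed to vary with the instance, this is not possible.

**Theorem 3.** *Fix $C\ge1$ and $0<\varepsilon<1/4$. Given $B$ and a Gaussian model with $\Sigma_K=I_p$ and one spike in each source, it is NP-hard to distinguish the following cases.*

*(a) Some $B$ sources give TLDA-E a limiting error of at most $\varepsilon$.*

*(b) Let the whole model be rotated by an unobserved Haar orthogonal matrix. For every $S$ with $|S|\le CB$, every classifier based on the target sample and the exact class distributions of the sources in $S$ has expected error at least $1/2-\varepsilon-o(1)$ as $p\to\infty$.*

The error of TLDA-E is unaffected by the rotation, so the two cases are mutually exclusive.

Finally, the input of Algorithm 1 can be estimated. Theorem 5 of ZFLH and its proof give consistent estimators of
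$$
u,\quad A,\quad \|\bar\mu\|^2,\quad \alpha_k^2,\quad m_{j,k}^2,\quad \Theta_j=\big(v_{j,K}^\top h_k\cdot v_{j,K}^\top h_{k'}\big)_{k,k'}.
$$
As there, the spikes and noise levels are treated as known. Substitution gives $\widehat\nu_k$, $\widehat\Lambda$ and the first coordinate of $\widehat t_k$. The remaining coordinates come from the best positive semidefinite rank-one approximations of the $\widehat\Theta_j$, with either choice of sign. Define $\widehat G$ through (3). Then add to both $\widehat A$ and $\widehat G$ the smallest nonnegative multiple of the identity that makes $\widehat G$ and $\widehat A-\operatorname{diag}(\widehat\nu_k)$ positive semidefinite.

**Theorem 4.** *Suppose that Assumption 1 holds and $K$ is fixed. Run Algorithm 1 on these estimates with $Q=1$. Let $\widehat w$ minimize $w^\top\widehat Aw$ subject to $\widehat u^\top w=1$ and $\operatorname{supp}w\subseteq\widehat S\cup\{K\}$. Then*
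$$
|\widehat S|\le B+\big(\sqrt{\chi B}+\sqrt{r_K+2}\big)^2+o_p(1),
$$
*and TLDA-E with weights $\widehat w$ has Gaussian-calibrated error at most $\mathcal E_B+o_p(1)$.*

## 3 Examples

### 3.1 Three arrangements of the tilts

Under Assumption 2, suppose that $\chi>0$ and that the source tilts are orthogonal to the target's spike directions. Let $\Gamma$ be the Gram matrix of the normalized source tilts. Appendix A.3 shows that $\mathcal E(S)$ is a strictly decreasing function of
$$
f_\chi(S)=\mathbf 1^\top(I+\chi\Gamma_S)^{-1}\mathbf 1, \tag{8}
$$
which acts as an effective number of sources.

| Tilts of the $n$ selected sources | $f_\chi(S)$ |
|---|---|
| sum to zero | $n$ |
| mutually orthogonal | $n/(1+\chi)$ |
| all equal | $n/(1+\chi n)$ |

The threshold is the ratio of the first two rows. The last row shows why scoring sources one at a time can fail. All these sources have the same individual error. Yet if $B>1/\chi$, no number of sources with equal tilts matches $B$ sources whose tilts cancel.

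### 3.2 The size of the threshold

Suppose that each source has one spike. Write $\rho=\|\bar\mu\|$, $d=\alpha^2+\sigma^2\tau$ and $c=m^2/\rho^2$. Then (4) gives
$$
\frac{\rho^2a^2b^2}{\chi}=\frac dc+\frac{d+\rho^2b^2a(1-a)}{1-c}.
$$
Maximizing $\chi$ over $c\in(0,1)$ yields
$$
\chi_{\max}=\frac{\rho^2a^2b^2}{\big(\sqrt d+\sqrt{d+\rho^2b^2a(1-a)}\,\big)^2}.
$$
This vanishes as $\lambda^2\downarrow\gamma$, so the computational gap opens at the spectral transition. It increases to $\rho^2b^2/(4\alpha^2)$ as the source samples grow. For $\rho=\sigma=1$, $\alpha=0.2$ and balanced samples with $\gamma=0.2$, the threshold $1+\chi_{\max}$ is about $1.14$ for the upper spike $\lambda=3$. It is about $11.1$ for the lower spike $\lambda=-0.9$.

## 4 Conclusion

Under heterogeneous spiked covariances, the value of a source depends on the sources chosen with it. We have determined the worst-case cost of this interaction for polynomial-time selection. Unless $\mathrm P=\mathrm{NP}$, it is the factor $1+\chi$ given by (4), and it is attained to leading order by rounding one convex program.

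We have not decided the boundary case $CQ=1+\chi$, and Theorem 4 keeps the number of domains fixed. It would also be useful to know which random arrangements of the spike directions admit better guarantees than the worst case.

## References

Ageev, A. A. and Sviridenko, M. I. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8.

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54.

Askari, A., d'Aspremont, A. and El Ghaoui, L. (2022). Approximation bounds for sparse programs. *SIAM J. Math. Data Sci.* 4.

Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.* 22.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. *Proc. STOC*.

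Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli* 10.

Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. *Proc. STOC*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.

Feige, U. and Kilian, J. (2000). Two-prover protocols: low error at affordable rates. *SIAM J. Comput.* 30.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *Proc. COLT*.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

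Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Natarajan, A. and Wu, Y. (2014). Computational complexity of certifying restricted isometry property. *Proc. APPROX/RANDOM*.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24.

Pilanci, M., Wainwright, M. J. and El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. *Math. Program.* 151.

Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.

Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

Wang, L. M., Mclaughlin, C. and Su, L. (2026). On the power of source screening for learning shared feature extractors. arXiv:2602.16125.

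Weed, J. (2018). Approximately certifying the restricted isometry property is hard. *IEEE Trans. Inform. Theory* 64.

Xie, W. and Deng, X. (2020). Scalable algorithms for the sparse ridge regression. *SIAM J. Optim.* 30.

Zhang, H., Auddy, A. and Lee, H. (2025). Transfer learning via regularized linear discriminant analysis. arXiv:2501.02411.

Zhang, Y., Fan, Y., Luo, W. and Hu, J. (2026). Transfer learning for linear discriminant analysis with a shared classification signal. arXiv:2607.06936.

## A Appendix

### A.1 Proof of Proposition 1

Fix $w_K$ and $W=\sum_{k\in S}w_k$. These two numbers determine $u^\top w$ and every term of $w^\top Aw$ except $\sum_{k\in S}d_kw_k^2$. By the Cauchy–Schwarz inequality, the minimum of that sum is $W^2/\sum_{k\in S}d_k^{-1}$. Minimizing over $(W,w_K)$ proves the claim. ∎

### A.2 Proof of Theorem 1

The following lemma combines the iterated rounding of Beck and Fiala (1981) with a concave potential, as in Ageev and Sviridenko (2004). It can be viewed as a deterministic counterpart of the variance control in Bansal (2019).

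**Lemma 1.** *Let $\xi_0,\dots,\xi_n$ be vectors, $c\in\mathbb R^n$, $M\in\mathbb R^{q\times n}$ and $x^0\in[0,1]^n$. For an integer $\ell\ge1$, put $\kappa=1+q/\ell$ and*
$$
\Psi(x)=\Big\|\xi_0+\sum_{k=1}^nx_k\xi_k\Big\|^2+c^\top x+\kappa\sum_{k=1}^nx_k(1-x_k)\|\xi_k\|^2 .
$$
*There is an $x\in[0,1]^n$ with $Mx=Mx^0$, $\Psi(x)\le\Psi(x^0)$, and fewer than $q+\ell$ coordinates in $(0,1)$. It can be found in polynomial time when $c,M,x^0$ and the Gram matrix of the $\xi_k$ are rational.*

*Proof.* Start from $x=x^0$. Let $J=\{k:0<x_k<1\}$, and suppose that $|J|\ge q+\ell$. The space $\mathcal V$ of vectors $y$ supported on $J$ with $My=0$ has dimension at least $|J|-q$. We claim that some nonzero $y\in\mathcal V$ satisfies
$$
\Big\|\sum_ky_k\xi_k\Big\|^2\le\kappa\sum_ky_k^2\|\xi_k\|^2. \tag{9}
$$
If no $\xi_k$ with $k\in J$ vanishes, rescale the coordinates so that these vectors have unit norm. Their Gram matrix is positive semidefinite with trace $|J|$. Its compression to the rescaled $\mathcal V$ has trace at most $|J|$, and so it has an eigenvalue at most $|J|/(|J|-q)\le\kappa$. This gives (9). If some $\xi_k$ vanish, perturb them and take a limit of unit vectors $y\in\mathcal V$.

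By (9), the quadratic $\theta\mapsto\Psi(x+\theta y)$ is concave. The line $x+\theta y$ meets the cube in a segment containing $x$, and $\Psi$ is at most $\Psi(x)$ at one of its endpoints. Move to that endpoint. This preserves $Mx$ and reduces $|J|$, so the process ends after at most $n$ moves.

For rational data, (9) says that a rational quadratic form is not positive definite on $\mathcal V$. Symmetric Gaussian elimination then finds a suitable rational $y$ from $J$ and the input alone. Each move applies to $x$ an affine map whose coefficients have polynomial bit length. A composition of at most $n$ such maps also has polynomial bit length. ∎

We now prove the theorem. Put $D=\operatorname{diag}(\nu_k)$. Besides (3), we use only the following facts:

- $G$ and $A-D$ are positive semidefinite;
- all $\nu_k$ and $u_K$ are positive;
- for $k<K$, the first coordinate of $t_k$ is $u_k$.

Taking $s$ to be the indicator of an optimal set shows that the value of (6) is at most $L_B$. Let $(w,s)$ be feasible with value at most $L_B+\eta$. Apply Lemma 1 to the retained sources with
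$$
\xi_0=w_Kz_K,\qquad \xi_k=\omega_kz_k,\qquad c_k=\nu_k\omega_k^2,
$$
and with column $k$ of $M$ equal to $(1,\omega_kt_k^\top)^\top\in\mathbb R^q$.

Put $w_k'=x_k\omega_k$ for the retained sources, $w_k'=0$ for the discarded ones, and $w_K'=w_K$. Since $Mx=Mx^0$, we have $\sum_kw_k't_k=\sum_kw_kt_k$. Therefore $u^\top w'=1$, and the first term of (3) contributes equally to $w'^\top Aw'$ and $w^\top Aw$. Using $x_k^2\le x_k$,
$$
w'^\top Gw'+\sum_{k<K}\nu_kw_k'^2\le\Psi(x)\le\Psi(x^0)
=w^\top Gw+\sum_{k<K}\frac{\nu_k+\kappa(1-x_k^0)G_{kk}}{x_k^0}\,w_k^2 .
$$
If $x_k^0=1$, the last fraction equals $\nu_k\le Q\nu_k/s_k$. Otherwise it is at most $(1+\kappa\chi)\nu_k/x_k^0=Q\nu_k/s_k$. Since $H(w)\ge L_\infty$ and $Q\ge1$, it follows that
$$
L(\widehat S)-L_\infty\le H(w)-L_\infty+Q\sum_{k<K}\frac{\nu_kw_k^2}{s_k}\le Q\,(L_B-L_\infty+\eta). \tag{10}
$$

At most $\sum_kx_k=\sum_kx_k^0\le(1+\kappa\chi)B/Q$ coordinates of $x$ equal one, and at most $q+\ell-1$ are fractional. With $\beta=\chi B/Q$, the choice of $\ell$ gives
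$$
|\widehat S|\le\frac BQ+\beta+q+\frac{q\beta}{\ell}+\ell-1\le\frac BQ+\beta+q+2\sqrt{q\beta}.
$$
This is the stated bound.

It remains to solve (6) and remove $\eta$. Set $s_K=1$. For fixed $s$, the optimal $w$ is proportional to
$$
\{D+\operatorname{diag}(s)(A-D)\}^{-1}\operatorname{diag}(s)u .
$$
The resulting value is convex in $s$, because the objective of (6) is jointly convex. Its value and gradient are exactly computable at rational points. The ellipsoid method therefore reaches accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$ (Grötschel, Lovász and Schrijver, 1988).

Both $L(\widehat S)-L_\infty$ and $Q(L_B-L_\infty)$ are obtained by solving rational linear systems. Their denominators are thus at most $2^P$, for some $P$ polynomial in the input length and independent of $\eta$. If $Q\eta<2^{-2P}$, inequality (10) implies the same inequality with $\eta=0$. ∎

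### A.3 Proof of Theorem 2

We use two published results. The value of a two-player one-round game is the largest winning probability of players who cannot communicate.

- **Gap 3SAT-5** (Feige, 1998). There is an $\varepsilon_0>0$ with the following property. Consider formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses. We call these *yes* and *no* formulas.
- **Parallel repetition** (Raz, 1998). If a game has value at most $1-\varepsilon_1$, then its $R$-fold parallel repetition has value at most $(1-\varepsilon_2)^R$. The constant $\varepsilon_2>0$ depends only on $\varepsilon_1$ and the sizes of the answer sets.

Encoding the answers of a game as vectors goes back to Arora et al. (1997). Diluting a game with trivial questions is also a known device (Feige and Kilian, 2000; Dinur and Steurer, 2014). What we need in addition is the exact constant in (11).

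**Lemma 2.** *Fix $C\ge1$, $\varepsilon>0$ and $B_0$. From a formula one can construct in polynomial time an integer $B\ge B_0$ and the rational Gram matrix $\Gamma$ of unit vectors $\zeta_k$ with the following properties. For a yes formula, some $B$ of the vectors sum to zero. For a no formula, the function (8) satisfies*
$$
f_\chi(S)\le\frac{|S|}{1+\chi}+\varepsilon B\qquad\text{for all }|S|\le CB\text{ and all }\chi>0. \tag{11}
$$

*Proof.* The symbols $x,y,a,b$ are local to this proof.

*The game.* Let the formula have $n$ variables. The first player's questions are three copies of each clause, and the second player's are five copies of each variable. Each player thus has $5n$ questions. Call two questions incident if the variable occurs in the clause. The incidence graph is 15-regular.

The first player answers with one of the seven satisfying assignments of the clause, and the second with a truth value. They lose exactly when the questions are incident and the answers disagree on the variable. With a rational probability $\eta$, the referee draws a uniform incident pair. Otherwise the two questions are independent and uniform.

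A yes formula gives value one. For a no formula, fix the index of the variable's copy. The second player's answers then form an assignment, which violates at least a fraction $\varepsilon_0$ of the clauses. On each violated clause the players disagree on at least one of its three variables. The value is therefore at most $1-\eta\varepsilon_0/3$.

Repeat the game $R$ times in parallel. Each player now has $N=(5n)^R$ questions. The question law $P(x,y)$ has uniform marginals, and the matrix $NP$ is a tensor power of a doubly stochastic matrix whose second singular value is at most $\eta$. Hence, for all real functions $g,g'$,
$$
\mathbb E\,g(x)g'(y)\le\mathbb Eg\;\mathbb Eg'+\eta\,(\mathbb Eg^2\,\mathbb Eg'^2)^{1/2}. \tag{12}
$$
Answers $a,b$ win on $(x,y)$ exactly when $\pi_{xy}(a)=\pi'_{xy}(b)$. Here both maps take values in $\{0,1\}^R$. They record the value given to the variable in each incident round, and zero in the other rounds. For any $\delta>0$, a large constant $R$ makes the value of every no instance at most $\delta$.

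*The vectors.* Take orthonormal vectors $e_{x,y,i}$, where $i\in\{0,1\}^R$. For every question and every answer to it, define
$$
\zeta_{x,a}=\sum_y\sqrt{NP(x,y)}\;e_{x,y,\pi_{xy}(a)},\qquad
\zeta_{y,b}=-\sum_x\sqrt{NP(x,y)}\;e_{x,y,\pi'_{xy}(b)} .
$$
These are polynomially many unit vectors with rational inner products. Put $B=2N$. For a yes formula, the $B$ vectors of a perfect strategy sum to zero.

*A dual vector.* Take a no formula and a set $S$ with $|S|\le CB$. The set $S$ assigns a list of $n_x$ answers to question $x$ and a list of $n_y$ answers to question $y$. We have $\mathbb En_x+\mathbb En_y=|S|/N\le2C$.

Say that a player claims the coordinate $(x,y,i)$ if one of that player's listed answers is mapped to $i$. A coordinate claimed by only one player is awarded to that player. A coordinate claimed by both is awarded to the first player if $n_x\ge n_y$, and to the second otherwise. Define the vector $r$ to be $+\sqrt{NP(x,y)}$ on coordinates awarded to the first player, $-\sqrt{NP(x,y)}$ on those awarded to the second, and zero elsewhere. Then
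$$
\|r\|^2\le\sum_{x,y}NP(x,y)(n_x+n_y)=|S|. \tag{13}
$$

For $k\in S$, put $\Delta_k=1-r^\top\zeta_k$. This number lies in $[0,2]$, and it is twice the total weight $NP(x,y)$ of the pairs on which the coordinate of $\zeta_k$ was awarded to the other player. Let $F$ be the event that some coordinate of the pair $(x,y)$ is claimed by both players. Only answers from the shorter list lose their coordinate, so
$$
\sum_{k\in S}\Delta_k\le B\;\mathbb E\big[\min(n_x,n_y)1_F\big]. \tag{14}
$$

Fix $T\ge1$. Suppose that the players answer uniformly at random from their lists, and arbitrarily when a list is empty. On $F\cap\{n_x,n_y\le T\}$ they win with probability at least $T^{-2}$. This event therefore has probability at most $T^2\delta$, and it contributes at most $T^3\delta$ to the expectation in (14).

For long lists, use $\min(n_x,n_y)\le\sqrt{n_xn_y}$ and (12):
$$
\mathbb E\big[\sqrt{n_x}\,1_{\{n_x>T\}}\sqrt{n_y}\big]\le\frac{2C}{\sqrt T}\sqrt{2C}+2C\eta .
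$$
The same bound holds with $x$ and $y$ exchanged. Thus the expectation in (14) is at most
$$
T^3\delta+2(2C)^{3/2}T^{-1/2}+4C\eta .
$$
Choose $T$ and $\eta$, then $\delta$, and then $R$, so that this is at most $\varepsilon/2$ and $B\ge B_0$. Then $\sum_{k\in S}\Delta_k\le\varepsilon B/2$.

*Conclusion.* We have
$$
f_\chi(S)=\max_w\Big\{2\sum_{k\in S}w_k-\|w\|^2-\chi\Big\|\sum_{k\in S}w_k\zeta_k\Big\|^2\Big\}.
$$
Put $\theta=\chi/(1+\chi)$. Every vector $\xi$ satisfies $\chi\|\xi\|^2\ge2\theta r^\top\xi-\theta^2\|r\|^2/\chi$. Insert this bound and maximize over each $w_k$ separately to obtain
$$
f_\chi(S)\le\frac{\chi\|r\|^2}{(1+\chi)^2}+\sum_{k\in S}(1-\theta+\theta\Delta_k)^2 .
$$
Since $0\le\Delta_k\le2$, each summand is at most $(1+\chi)^{-2}+2\Delta_k$. Together with (13), this gives (11). ∎

We now prove the theorem.

*Part (i).* The size bound in Theorem 1 is $(1+\chi)B/Q+O(\sqrt B)$. It is at most $CB$ once $B$ exceeds a constant. For smaller $B$, exhaustive search takes polynomial time.

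For the statement about $\mathcal E$, let $\phi(L)=\Phi(-1/(2\sqrt L))$. This function is increasing, which settles the case $Q=1$. Its derivative is proportional to $L^{-3/2}e^{-1/(8L)}$, so $\phi$ is concave on $[1/12,\infty)$. The condition $\mathcal E_\infty\ge\Phi(-\sqrt3)$ means $L_\infty\ge1/12$. Under it,
$$
\phi\big(L_\infty+Q(L_B-L_\infty)\big)-\phi(L_\infty)\le Q\,\{\phi(L_B)-\phi(L_\infty)\}.
$$

*Part (ii).* Here $\chi>0$. Choose $\varepsilon>0$ and a rational $\vartheta$ with
$$
\frac{C}{1+\chi}+\varepsilon<\vartheta<\frac1Q,
$$
and apply Lemma 2. Let $\mathcal L$ be the span of $\bar\mu$ and the target's spike directions. For all large $p$, the vectors $\zeta_k$ can be placed in $\mathcal L^\perp$. Create one source for each $\zeta_k$, using an orthogonal map that fixes $\bar\mu$ and sends the prototype's normalized tilt to $\zeta_k$. Then $z_k=\sqrt{\chi\nu_1}\,\zeta_k$. All sources have the same $u_k$, $t_k$ and $\nu_k$, and the resulting input is rational.

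Put $W=\sum_{k\in S}w_k$. The space $\mathcal L$ contains $h_K$ and is invariant under $\Sigma_K$, and $\Sigma_K$ acts as $\sigma_K^2I$ on $\mathcal L^\perp$. By (2),
$$
u^\top w=u_1W+u_Kw_K,\qquad w^\top Aw=H_0(W,w_K)+\nu_1w_S^\top(I+\chi\Gamma_S)w_S,
$$
where
$$
H_0(W,w_K)=\Big\|\Sigma_K^{1/2}\Big(\frac{u_1W}{\|\bar\mu\|^2}\bar\mu+\frac{w_K}{\sigma_K^2}h_K\Big)\Big\|^2+\nu_Kw_K^2 .
$$
The form $H_0$ is positive definite. On the line $u_1W+u_Kw_K=1$ it therefore equals $L_0+c_0(W-W_0)^2$, with $L_0,c_0>0$. Its derivative along this line at $W=0$ is
$$
\frac{2u_1}{u_K}\Big(\frac{\bar\mu^\top\Sigma_Kh_K}{\sigma_K^2\|\bar\mu\|^2}-\frac{A_{KK}}{u_K}\Big),
$$
so (7) gives $W_0\ne0$. For fixed $W$, the minimum of $w_S^\top(I+\chi\Gamma_S)w_S$ is $W^2/f_\chi(S)$. Minimizing over $W$ yields
$$
L(S)=L_0+\psi(f_\chi(S)),\qquad \psi(f)=\frac{c_0\nu_1W_0^2}{\nu_1+c_0f}. \tag{15}
$$
The constants depend only on the target and the prototype. The function $\psi$ is strictly decreasing, and $f\psi(f)$ has a positive limit as $f\to\infty$. Hence $Q\psi(B)<\psi(\vartheta B)$ for all $B\ge B_0$, if $B_0$ is large enough.

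For a yes formula, let $S_0$ index $B$ vectors with sum zero. Then $\Gamma_{S_0}\mathbf 1=0$, so $f_\chi(S_0)=B$ and $L_\infty=L_0$. Every $(C,Q)$-selection $S$ satisfies $\psi(f_\chi(S))\le Q\psi(B)$, and therefore $f_\chi(S)>\vartheta B$. For a no formula, (11) gives $f_\chi(S)<\vartheta B$ whenever $|S|\le CB$. Computing $f_\chi$ on a $(C,Q)$-selection thus decides Gap 3SAT-5.

With $\mathcal E$ in place of $L$, replace $\psi$ by $\phi(L_0+\psi)-\phi(L_0)$. Since $\phi'(L_0)>0$, this function has the same two properties, and the argument is unchanged. ∎

### A.4 Proof of Corollary 1

For the algorithm, minimize $\|y-\sum_kw_kX_k\|^2+\lambda\sum_kw_k^2/s_k$ under the constraints on $s$ in (6). Take $\chi=1/\lambda$ and $q=1$ in Algorithm 1. Apply Lemma 1 with $\xi_0=-y$, $\xi_k=\omega_kX_k$, $c_k=\lambda\omega_k^2$ and $M=\mathbf 1^\top$. The computation leading to (10) gives
$$
R(\widehat S)\le\Big\|y-\sum_kw_kX_k\Big\|^2+Q\lambda\sum_k\frac{w_k^2}{s_k}\le Q\min_{|T|\le B}R(T),
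$$
with $|\widehat S|\le(1+1/\lambda)B/Q+O(\sqrt B)$. Numerical accuracy and small budgets are handled as before.

For hardness, let $y$ be a unit vector orthogonal to the $\zeta_k$ of Lemma 2, and put $X_k=\eta y+\sqrt{1-\eta^2}\,\zeta_k$. Choose a rational $\eta>0$ so small that $\chi=(1-\eta^2)/\lambda$ satisfies $CQ<1+\chi$. The Sherman–Morrison formula gives
$$
R(S)=\{1+\eta^2f_\chi(S)/\lambda\}^{-1}.
$$
The argument following (15) now applies. ∎

### A.5 Proof of Theorem 3

Choose an integer $\rho\ge1$ with $\Phi(-\rho/4)\le\varepsilon$. Then choose a rational $\eta\in(0,1/8]$ with
$$
\Phi\Big(-\frac\rho2\sqrt{3(C+1)\eta}\Big)\ge\frac12-\varepsilon .
$$
Apply Lemma 2 with tolerance $\eta$. Let $e$ and the vectors $e_k$ be orthonormal and orthogonal to all the $\zeta_k$. Put $c=\eta/B$, $M=B/\eta^2$, $\bar\mu=\rho e$ and
$$
\zeta_k'=\sqrt{1-\eta}\,\zeta_k+\sqrt\eta\,e_k,\qquad v_k=\sqrt c\,e+\sqrt{1-c}\,\zeta_k' .
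$$
Source $k$ has the spike $\lambda=-M/(1+M)$ in direction $v_k$, with $\alpha_k^2=\rho^2B/\eta$ and $\gamma_{k,\pm}=1/2$. The target has $\alpha_K=0$, balanced classes and $\tau_K=\rho^2/\eta$. In every domain $\sigma_k=1$ and the class means are $\pm\mu_k/2$. The noise and the deviations are Gaussian. Assumption 1 holds, and the construction takes polynomial time.

*Yes formulas.* For the sources, $b=-M$, $\gamma=1/4$ and $\tau=1$. Also
$$
\frac{1-a}{a}=\frac{\gamma(1+\lambda)}{\lambda^2-\gamma}\le\frac1M\le\eta^2,\qquad
h_k=\rho(1+aMc)\,e+\rho aM\sqrt{c(1-c)}\;\zeta_k' .
$$
Give weight $1/B$ to each of the $B$ sources whose $\zeta_k$ sum to zero, and weight zero to all other domains. The average of their $\zeta_k'$ has squared norm $\eta/B$. By (2),
$$
\rho^2L_B\le\frac{\rho^2\,w^\top Aw}{(u^\top w)^2}\le1+\frac{\eta}{Bc}+\frac{1-a}{aBc}+\frac{\alpha_1^2+1}{B\rho^2(aMc)^2}\le2+\eta+8\eta\le4 .
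$$
Thus $\mathcal E_B\le\Phi(-\rho/4)\le\varepsilon$, which is case (a).

*No formulas.* Fix $S$ with $|S|\le CB$, and apply the Haar rotation. The vector $\widehat\mu_K$ is sufficient for $\bar\mu$ in the target sample. The distributions of the selected sources are determined by $v_k$ and $\mu_k$ for $k\in S$. Let $\Pi$ be the projection onto the span of these $2|S|+1$ vectors. We reveal the vectors and also $\Pi\bar\mu$, which can only reduce the smallest attainable error.

The joint law of these vectors and $\bar\mu$ is orthogonally invariant, so it is determined by the law of their Gram matrix. Replacing $\bar\mu$ by $(2\Pi-I)\bar\mu$ preserves the Gram matrix and commutes with rotations. It therefore preserves the joint law. Hence $(I-\Pi)\bar\mu$ has a symmetric conditional distribution given the revealed information.

A test point is $X=Y\bar\mu/2+Z$, with a uniform sign $Y$ and standard Gaussian $Z$. By the symmetry, $(I-\Pi)X$ is conditionally independent of $(Y,\Pi X)$. The conditional Bayes error is thus $\Phi(-\|\Pi\bar\mu\|/2)$.

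As $p\to\infty$, the components of $v_k$, $\mu_k$ and $\widehat\mu_K$ along $e$ tend in probability to $\sqrt c$, $\rho$ and $\rho$. The Gram matrix of their components orthogonal to $e$ tends to the positive definite block diagonal matrix with blocks
$$
(1-c)\{(1-\eta)\Gamma_S+\eta I\},\qquad \alpha_1^2I,\qquad \tau_K .
$$
By the Sherman–Morrison formula, $\|\Pi\bar\mu\|^2\to\rho^2J/(1+J)$ in probability, where
$$
J=\frac{c}{(1-c)\eta}\,f_{(1-\eta)/\eta}(S)+\frac{|S|\rho^2}{\alpha_1^2}+\frac{\rho^2}{\tau_K}.
$$
Inequality (11) gives $f_{(1-\eta)/\eta}(S)\le(C+1)\eta B$. Therefore
$$
J\le2(C+1)\eta+C\eta+\eta=3(C+1)\eta .
$$
Bounded convergence and the choice of $\eta$ give case (b). ∎

### A.6 Proof of Theorem 4

Each $\Theta_j$ is positive semidefinite with rank at most one. The best such approximation of $\widehat\Theta_j$ is therefore at most twice as far from $\Theta_j$ as $\widehat\Theta_j$ is. Consequently all three terms of (3) are estimated consistently. Since $G$ and $A-D$ are positive semidefinite, the added multiple of the identity is $o_p(1)$. The numbers $\nu_k$ and $u_K$ are bounded away from zero, so $\widehat\chi-\chi=o_p(1)$.

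With probability tending to one, the estimated input has the three properties listed in Appendix A.2. Theorem 1 then gives the bound on $|\widehat S|$, and it gives $\widehat L(\widehat S)\le\min_{|S|\le B}\widehat L(S)$ for the estimated criterion $\widehat L$. There are finitely many sets $S$, the entries of $u$ and $A$ are bounded, and $A\succeq D$. Hence $\max_S|\widehat L(S)-L(S)|=o_p(1)$ and $\widehat w=O_p(1)$. It follows that
$$
u^\top\widehat w=1+o_p(1),\qquad \widehat w^\top A\widehat w\le L_B+o_p(1).
$$

The proofs of Theorem 4 and Proposition 2 of ZFLH show that, for each fixed $w$, both corrected class margins equal $u^\top w/2+o_p(1)$. They also show that the variance of the score equals $w^\top Aw+o_p(1)$. The margins are linear in $w$ and the variance is quadratic, so these limits hold uniformly on bounded sets. They therefore apply at $\widehat w$, and the Gaussian-calibrated error is at most
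$$
\Phi\Big(-\frac1{2\sqrt{L_B}}\Big)+o_p(1)=\mathcal E_B+o_p(1). \qquad ∎
$$
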